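\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Short Proofs of the Sensitivity Bounds for Counting Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the sensitivity of the number of distance-based outliers, that is, of records with fewer than $k$ neighbors within radius $r$. Okada, Fukuchi, Kakizaki and Sakuma bounded its global sensitivity by means of the kissing number, and its local sensitivity at distance $t$ by counting records whose degree is close to $k$. We derive both bounds from one elementary lemma, with a paragraph of argument for each. The same proof gives the exact global sensitivity: it is $kK_d^*+1$ for databases with at least that many records, where $K_d^*$ is the strict kissing number of $\mathbb{R}^d$. The original lower bound $\min(N,2dk+1)$ fails for some database sizes $N\le 2dk$. We prove it for all larger $N$ and give a corrected bound for the smaller sizes.
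\end{abstract}

\section{Introduction}
Publishing the outliers of a database exposes the people they describe. Publishing only their number can be made differentially private by adding noise, provided that one knows how far a single record can move that number. A single record can move it considerably, because many other records may rely on it as their $k$th neighbor.

Okada, Fukuchi, Kakizaki and Sakuma~\cite{OFKS} base their analysis of this query on two theorems. Their Theorem~4 bounds the global sensitivity, and their Theorem~6 bounds the local sensitivity at distance $t$. In this paper, we prove both by examining one set: the records that turn into outliers when another record is moved.

\subsection{Related Works}
We first recall the work on privacy. Dwork et al.~\cite{DMNS} introduced global sensitivity, and Nissim et al.~\cite{NRS} introduced local and smooth sensitivity. The study~\cite{OFKS} applied these notions to the outliers of Knorr and Ng~\cite{KN}. A later study~\cite{ROK} obtains small sensitivity by passing to cell counts on a grid, but its goal is to score new points rather than to count outliers.

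The only earlier arguments we know for the two theorems are those of Okada et al. For the global upper bound, \cite{OFKS} evaluates a database with $k$ coincident records at each point of a kissing configuration and takes this to be the worst case, without treating arbitrary databases. We borrow that construction for our \emph{lower} bound. The bound at distance $t$ is obtained in~\cite{OFKS} from a theorem for $t=0$, a lemma on degree classes, and a comparison of two auxiliary maxima. Two observations that we use come from that proof: only records of degree $k$ or $k-1$ near the moved record can be affected, and $t$ moves change the degree of an unmoved record by at most $t$.

Our geometric step is also a known idea. Stone~\cite{Stone} used a covering by cones to bound the number of points that can have a given point among their $k$ nearest neighbors. Miller, Teng, Thurston and Vavasis~\cite{MTTV} obtained a bound of $k$ times the kissing number, by a greedy selection of balls and the $60^\circ$ angle argument. We use the equal-radius form of their argument, in which any maximal separated set can replace the greedy selection, and we prove it in full. The strict kissing number appears in a similar way in degree bounds for minimum spanning trees~\cite{RS}; see the survey~\cite[Section~2.3]{Swanepoel}.

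\subsection{Our Contribution}
The simplification is to order two neighboring databases so that the count goes up, and then to ignore the records that stop being outliers. Apart from the moved record, the new outliers lie in a single ball and all have the same degree (Lemma~\ref{lem}). Both theorems follow by bounding the size of this set.

{\bf Global sensitivity.} A maximal separated subset bounds its size for every database, so no worst case has to be identified. This proves the upper bound of \cite[Theorem~4]{OFKS} for all parameters, in a sharper form that is attained. We prove the lower bound of that theorem whenever $N>2dk$. For $N\le 2dk$ it is false in general (Proposition~\ref{prop}), and we replace it by a valid bound.

{\bf Local sensitivity at distance $t$.} Discarding at most $t$ records from the same set proves \cite[Theorem~6]{OFKS} exactly as stated. No separate treatment of $t=0$ and no auxiliary maxima are needed, and \cite[Theorem~5]{OFKS} comes out of the same argument.

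None of the proofs relies on an outside result.

\section{Differential Privacy}
A database is a tuple $X=(\bm{x}_1,\dots,\bm{x}_N)\in\mathcal{D}^N$. Write $H(X,Y)$ for the number of indices at which $X$ and $Y$ differ, and $X\sim Y$ if $H(X,Y)=1$. Private mechanisms for a real-valued query $q$ scale their noise using the following quantities~\cite{DMNS,NRS}.

\begin{definition}[Sensitivities]
The local sensitivity, the global sensitivity and the local sensitivity at distance $t$ are
\begin{gather*}
 LS_q(X)=\max_{Y\sim X}|q(X)-q(Y)|,\qquad GS_q=\max_X LS_q(X),\\
 LS_q^{(t)}(X)=\max_{Y:\,H(X,Y)\le t}LS_q(Y).
\end{gather*}
\end{definition}

In~\cite{OFKS} the last maximum is taken over $H(X,Y)=t$. An upper bound for our version also bounds that one.

\section{Problem Statement}
Fix a domain $\mathcal{D}\subseteq\mathbb{R}^d$, a radius $r>0$ and an integer $k\ge1$. Let $B(\bm{x},r)$ be the closed Euclidean ball around $\bm{x}$. Restricting to a coordinate subspace and normalizing the distance, as in~\cite{OFKS}, only changes $d$ and $r$.

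\begin{definition}[Outlier count]
Two indices $i\ne l$ are neighbors in $X$ if $\|\bm{x}_i-\bm{x}_l\|\le r$. The degree $\deg_X(i)$ is the number of neighbors of $i$. The outliers and their count are
\[
 O(X)=\{i:\deg_X(i)<k\},\qquad q(X)=|O(X)|.
\]
\end{definition}

Thus different records at the same location are neighbors, as they are in the proof of \cite[Theorem~4]{OFKS}. From now on $q$ denotes this query, which is called $q_{count}$ in~\cite{OFKS}.

\section{Sensitivity of the Count of Outliers}

\subsection{Global Sensitivity}
The kissing number $K_d$ is the largest number of unit vectors in $\mathbb{R}^d$ with pairwise inner products at most $1/2$. The strict kissing number $K_d^*$ is defined in the same way with inner products less than $1/2$, or equivalently with pairwise distances greater than $1$. The vectors $\pm\bm{e}_1,\dots,\pm\bm{e}_d$ show that
\[
 2d\le K_d^*\le K_d .
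\]
Theorem~4 of~\cite{OFKS} asserts that
\begin{equation}\label{eq:orig}
 \min(N,2dk+1)\le GS_q\le\min(N,kK_d+1).
\end{equation}

\begin{theorem}[Bounds on the global sensitivity]\label{thm:global}
For all $N$, $k$ and $d$,
\begin{equation}\label{eq:upper}
 GS_q\le\min(N,kK_d^*+1).
\end{equation}
If $\mathcal{D}=\mathbb{R}^d$, then for every integer $m$ with $1\le m\le K_d^*$ and $km+1\le N$,
\begin{equation}\label{eq:lower}
 GS_q\ge km+1 .
\end{equation}
\end{theorem}

Eq.~(\ref{eq:upper}) implies the upper bound in eq.~(\ref{eq:orig}). Eq.~(\ref{eq:lower}) with $m=2d$ gives the lower bound there for all $N>2dk$. The proof rests on the next lemma.

\begin{lemma}\label{lem}
Let $Y$ and $Z$ differ only at index $j$, with $q(Y)\le q(Z)$. Then there is a set $F$ of at least $q(Z)-q(Y)-1$ indices, not containing $j$, such that every $i\in F$ satisfies
\[
 \bm{y}_i=\bm{z}_i\in B(\bm{y}_j,r),\qquad \deg_Y(i)=k,\qquad \deg_Z(i)=k-1 .
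\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
Take $F=O(Z)\setminus(O(Y)\cup\{j\})$, which has the required size. Each $i\in F$ has $\deg_Z(i)<k\le\deg_Y(i)$, and the only neighbor it can lose is $j$. So $j$ is its neighbor in $Y$, and its degree drops from $k$ to $k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{Upper bound.} Since $0\le q\le N$, it suffices to show $|F|\le kK_d^*$ in Lemma~\ref{lem}. Let $I$ be a maximal subset of $F$ containing no two neighbors. Every member of $F$ belongs to $I$ or is one of the $k-1$ neighbors in $Z$ of a member of $I$. Hence $|F|\le k|I|$. Put the origin at $\bm{y}_j$. The positions $\bm{u},\bm{v}$ of any two members of $I$, suitably ordered, satisfy $\|\bm{v}\|\le\|\bm{u}\|\le r<\|\bm{u}-\bm{v}\|$, so
\[
 2\langle\bm{u},\bm{v}\rangle=\|\bm{u}\|^2+\|\bm{v}\|^2-\|\bm{u}-\bm{v}\|^2<\|\bm{v}\|^2\le\|\bm{u}\|\,\|\bm{v}\| .
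\]
Thus both are nonzero, and their unit directions have inner product less than $1/2$. Therefore $|I|\le K_d^*$.

\emph{Lower bound.} Choose unit vectors $\bm{u}_1,\dots,\bm{u}_m$ at pairwise distances greater than $1$. Place $k$ records at each $r\bm{u}_a$, one record at the origin, and any remaining records at $3r\bm{e}_1$. Now move the record at the origin to $-3r\bm{e}_1$. Its degree drops from $km$ to $0$, the degrees of the $km$ records on the sphere drop from $k$ to $k-1$, and no other degree changes. The count rises by $km+1$.
\end{proof}

We next discuss tightness, with $\mathcal{D}=\mathbb{R}^d$. Taking $m=K_d^*$ gives
\[
 GS_q=kK_d^*+1\qquad\text{whenever } N>kK_d^* .
\]
It is known that $K_1^*=2$, $K_2^*=5$, $K_3^*=12$ and $K_d^*=\Omega((2/\sqrt3)^d)$; see \cite[Section~2.3]{Swanepoel}. For such $N$, this confirms the values $2k+1$ and $5k+1$ reported in~\cite{OFKS} for $d=1,2$. It also shows that the sensitivity itself, and not only its upper bound, grows exponentially in $d$.

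For $N\le 2dk$, eq.~(\ref{eq:orig}) would say that $GS_q=N$. The following proposition shows that this cannot hold in general.

\begin{proposition}\label{prop}
If $GS_q=N$, then $N>k$ and $(k-1)(N-1)$ is even. If also $d=1$, then $k$ divides $N-1$.
\end{proposition}

\begin{proof}
If $N\le k$, every record of every database is an outlier, so $GS_q=0$. If $q(Z)-q(Y)=N$ in Lemma~\ref{lem}, then $F$ consists of all $N-1$ indices other than $j$, and each has exactly $k-1$ neighbors in $F$. So $(k-1)(N-1)$ is twice the number of neighboring pairs in $F$. If $d=1$, a leftmost member of $F$ and its $k-1$ neighbors in $F$ are pairwise neighbors, and hence have no other neighbors in $F$. Removing them and repeating splits $F$ into groups of size $k$.
\end{proof}

For example, $k=2$ and $N=4$ give $GS_q=3$ in every dimension, whereas eq.~(\ref{eq:orig}) claims $4$. In the range $k<N\le 2dk$, Theorem~\ref{thm:global} provides the replacement
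\[
 N-k+1\le k\left\lfloor\frac{N-1}{k}\right\rfloor+1\le GS_q\le N .
\]
This recovers eq.~(\ref{eq:orig}) when $k$ divides $N-1$, and for $d=1$ these are exactly the sizes in this range at which eq.~(\ref{eq:orig}) is true. We do not determine the exact value for every small $N$.

\subsection{Local Sensitivity and Smooth Sensitivity}
For $\bm{x}\in\mathcal{D}$ and integers $\kappa,t\ge0$, let
\[
 C^{(t)}(X,\bm{x},\kappa)=\bigl|\{i:\bm{x}_i\in B(\bm{x},r),\ |\deg_X(i)-\kappa|\le t\}\bigr| .
\]
This is the quantity $C^{(t)}(X,\bm{x},\kappa,r)$ of~\cite{OFKS}, where it is written as the size of a union of degree classes. The two inequalities below are Theorems~6 and~5 of~\cite{OFKS}, respectively.

\begin{theorem}[Bounds on the local sensitivity]\label{thm:local}
For every database $X$ and every integer $t\ge0$,
\begin{equation}\label{eq:lst}
 LS_q^{(t)}(X)\le\max_{\bm{x}\in\mathcal{D}}\ \max_{\kappa\in\{k-1,k\}}C^{(t)}(X,\bm{x},\kappa)+t+1 .
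\end{equation}
Moreover,
\begin{equation}\label{eq:ls0}
 LS_q(X)\le\max\Bigl\{\max_{j}C^{(0)}(X,\bm{x}_j,k),\ \max_{\bm{x}\in\mathcal{D}}C^{(0)}(X,\bm{x},k-1)\Bigr\}+1 .
\end{equation}
\end{theorem}

\begin{proof}
Let $H(X,Y)\le t$, and let $Z$ differ from $Y$ only at index $j$. Put $(\bm{x},\kappa)=(\bm{y}_j,k)$ if $q(Y)\le q(Z)$, and $(\bm{x},\kappa)=(\bm{z}_j,k-1)$ otherwise. Lemma~\ref{lem}, with $Y$ and $Z$ exchanged in the second case, gives at least $|q(Y)-q(Z)|-1$ indices $i$ with $\bm{y}_i\in B(\bm{x},r)$ and $\deg_Y(i)=\kappa$. All but at most $t$ of them have $\bm{x}_i=\bm{y}_i$. For each of these, the neighbor sets in $X$ and $Y$ can differ only at the indices where $X$ and $Y$ differ, so $|\deg_X(i)-\kappa|\le t$. Hence
\[
 |q(Y)-q(Z)|-1-t\le C^{(t)}(X,\bm{x},\kappa).
\]
This proves eq.~(\ref{eq:lst}). For $t=0$ we have $Y=X$, and our choice of $(\bm{x},\kappa)$ gives eq.~(\ref{eq:ls0}).
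\end{proof}

Neither this proof nor Lemma~\ref{lem} uses Euclidean geometry, so Theorem~\ref{thm:local} holds in every metric space.

To use eq.~(\ref{eq:lst}) in the framework of~\cite{NRS}, one needs a $\beta$-smooth upper bound for a given $\beta>0$. This means a function $S\ge LS_q$ with $S(X)\le e^\beta S(X')$ whenever $X\sim X'$. The standard construction applies. Let $U_t(X)$ be the right-hand side of eq.~(\ref{eq:lst}). If $X\sim X'$, every unmoved record counted by $C^{(t)}(X,\bm{x},\kappa)$ is counted by $C^{(t+1)}(X',\bm{x},\kappa)$, so $U_t(X)\le U_{t+1}(X')$. Together with $U_0\ge LS_q$, this shows that $S(X)=\max_{t\ge0}e^{-\beta t}U_t(X)$ has both properties. The maximum exists because $1\le U_t\le N+t+1$.

\section{Conclusion}
When one record is moved, the other records that it turns into outliers lie in one ball and share one degree. Taking a maximal separated subset of them bounds the global sensitivity, and the bound is exact once $N>kK_d^*$. Discarding at most $t$ of them bounds the local sensitivity at distance $t$. This establishes Theorems~4--6 of~\cite{OFKS}, except for the lower bound when $N\le 2dk$, which is false as stated and is replaced by eq.~(\ref{eq:lower}).

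\begin{thebibliography}{9}

\bibitem{OFKS}
R.~Okada, K.~Fukuchi, K.~Kakizaki and J.~Sakuma.
Differentially private analysis of outliers.
arXiv:1507.06763, 2015.
A conference version appeared in ECML PKDD 2015. Our theorem numbers and comments refer to the arXiv text.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Proc.\ TCC}, 265--284, 2006.

\bibitem{NRS}
K.~Nissim, S.~Raskhodnikova and A.~Smith.
Smooth sensitivity and sampling in private data analysis.
In \emph{Proc.\ STOC}, 75--84, 2007.

\bibitem{KN}
E.~M.~Knorr and R.~T.~Ng.
Algorithms for mining distance-based outliers in large datasets.
In \emph{Proc.\ VLDB}, 392--403, 1998.

\bibitem{ROK}
J.~Rauch, I.~E.~Olatunji and M.~Khosla.
Achieving differential privacy for $k$-nearest neighbors based outlier detection by data partitioning.
arXiv:2104.07938, 2021.

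\bibitem{Stone}
C.~J.~Stone.
Consistent nonparametric regression.
\emph{Annals of Statistics}, 5:595--620, 1977.

\bibitem{MTTV}
G.~L.~Miller, S.-H.~Teng, W.~Thurston and S.~A.~Vavasis.
Separators for sphere-packings and nearest neighbor graphs.
\emph{Journal of the ACM}, 44:1--29, 1997.

\bibitem{RS}
G.~Robins and J.~S.~Salowe.
Low-degree minimum spanning trees.
\emph{Discrete \& Computational Geometry}, 14:151--165, 1995.

\bibitem{Swanepoel}
K.~J.~Swanepoel.
Combinatorial distance geometry in normed spaces.
arXiv:1702.00066, 2017.

\end{thebibliography}
\end{document}
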